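\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{\mathsf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathsf{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\Eb}{\bar{\mathsf{E}}}
\newcommand{\FAR}{\mathsf{FAR}}
\newcommand{\WADD}{\mathsf{WADD}}
\newcommand{\Ds}{\mathsf{D}}
\newcommand{\Yt}{\tilde Y}
\newcommand{\yt}{\tilde y}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\Lv}{\boldsymbol{\Lambda}}
\newcommand{\e}{\epsilon}

\begin{document}
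\title{The Exact Tradeoff of Joint Communication and QCD:\\ The Weak-Echo Monostatic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
A monostatic transmitter sends data and uses its own echo for quickest change detection (QCD). The rate-delay region of Lim and Seo is an inner bound on the slope of the delay as the false alarm rate vanishes. We ask for the delay itself, at a given rate and false alarm level, when monitoring must continue throughout the transmission. We answer this for one known post-change state, in the limit of a weak echo, for finite-alphabet and MIMO Gaussian channels. With time scaled by the echo strength, the minimum Lorden delay over all feedback codes converges to a single-letter expression. It is attained by subblock codes whose composition follows the CuSum statistic through a tangent construction. For finite alphabets, we also determine the additive delay caused by communication when the echo strength and the scaled false alarm rate vanish at any relative speed. For Gaussian channels with a block power constraint, the limiting delay stays bounded as the scaled false alarm rate vanishes, at every rate below capacity.
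\end{abstract}

\begin{IEEEkeywords}
Integrated sensing and communication, quickest change detection, CuSum test, feedback, constant subblock-composition codes
\end{IEEEkeywords}

\section{Introduction}

In integrated sensing and communication (ISAC), one waveform carries data and illuminates the environment. The input that is best for one task is rarely best for the other. The resulting tradeoff has been studied for several sensing criteria, including distortion~\cite{AKWC} and detection error exponents~\cite{CWEB}. When the event of interest is the sudden appearance of a target, the natural criterion is that of quickest change detection (QCD): the worst-case delay under a false alarm constraint~\cite{Lorden,M86}.

Seo and Lim~\cite{SL} brought this criterion to ISAC with open-loop codes. Lim and Seo~\cite{LS} then treated the monostatic model, in which the encoder sees the echo. For a single post-change state, they show that each input distribution $p$ achieves
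\begin{align}
R<I(X;\Yt),\qquad \Delta<D(p^{(1)}\|p^{(0)}|p). \label{eq:LS}
\end{align}
Here $\Yt$ is the receiver's output, $p^{(0)}$ and $p^{(1)}$ are the echo channels before and after the change, and $\Delta$ is the limiting ratio of the logarithm of the false alarm period to the delay. The delay converses in both papers cover restricted classes of codes. In~\cite{LS}, feedback serves to learn which of several changes has occurred. With only one possible change there is nothing to learn, and the code has a fixed composition.

Even then, the transmitter has something to react to, namely how strongly it suspects that the change has happened. This leads to our question. \emph{How should the composition of the codeword depend on that suspicion, and what is the smallest delay at a given rate and false alarm level?} We answer it when the echo is weak compared with the communication link, as two-way path loss often makes it.

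The closest earlier work concerns sensing without communication. First-order optimal controlled sensing is developed in~\cite{VFM}. Constraints on the pre-change cost of observations are treated in~\cite{BV,LB1,LB2}, and the algorithms of~\cite{LB1} come within an additive constant of the best delay. For Brownian motion with a budget on the sampling rate, Assaf~\cite{Assaf} and Assaf and Ritov~\cite{AR} found large gains from dynamic sampling, and the delay can remain bounded as false alarms become rare~\cite{APRY}. Our Gaussian model at $R=0$ is essentially their setting, and we claim no novelty there. Sampling faster when the CuSum statistic is high appears in~\cite{APR}. A first-order condition like our tangent rule appears in the Bayesian experimentation problem of Moscarini and Smith~\cite{MS}.

Communication is not a cost attached to each input symbol. The detection statistic depends on the message, so it can carry information. It also depends on echo noise that the receiver never sees, so it can destroy information. We show that both effects vanish when the echo is weak. For one known post-change state, and monitoring that lasts for the whole block, our contributions are as follows.
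\begin{enumerate}
\item \textbf{Exact tradeoff:} Thm.~\ref{thm:main} gives the weak-echo limit of the minimum delay at every rate below capacity and every scaled false alarm rate. The converse holds for all feedback codes and all detectors.
\item \textbf{Optimal adaptation:} The optimal composition is read off the boundary of~\eqref{eq:LS} by drawing a tangent from a point determined by the CuSum statistic (Prop.~\ref{prop:tangent}). In general the optimum is approached by time sharing among such rules.
\item \textbf{Rare false alarms:} For finite alphabets and a weak echo, the tradeoff lies in an additive term, which Thm.~\ref{thm:small} identifies. For Gaussian channels, the weak-echo limit of the delay is bounded uniformly in the false alarm rate at every rate below capacity (Cor.~\ref{cor:gauss}).
\end{enumerate}

We borrow three tools. Constant subblock-composition codes come from~\cite{TMV}, and their use with a subblock CuSum test comes from~\cite{SL,LS}. The weighting of change points in our converse is due to Moustakides~\cite{M86}. Measuring time by accumulated divergence follows~\cite{M04}.

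\textit{Notation:} Logarithms are natural, $[1:n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$, and $H_2$ is the binary entropy function. A \emph{type} is a finitely supported distribution with rational masses, and $\Tc_p$ is the set of length-$L$ sequences of type $p$. Subblocks are written in boldface.

\section{Problem Statement}

\subsection{Channel model}

The state is $s_i=0$ for $i<\nu$ and $s_i=1$ for $i\ge\nu$, where the change point $\nu$ is unknown. Given the input $x_i$, the echo $Y_i\sim p^{(s_i)}(\cdot|x_i)$ and the receiver's output $\Yt_i\sim p(\cdot|x_i,s_i)$ are independent of each other and of the past. We write $\P_\nu$ and $\E_\nu$ for probability and expectation, with $\nu=\infty$ meaning no change. A small parameter $\e>0$ measures the strength of the echo. The communication channel does not depend on $\e$. We treat two models together.

\emph{Finite model.} All alphabets are finite, and
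\[
p^{(1)}(y|x)=p^{(0)}(y|x)\big(1+\sqrt\e\,h(x,y)\big),\qquad \sum_y p^{(0)}(y|x)h(x,y)=0 .
\]
Put $J(x)=\frac12\sum_y p^{(0)}(y|x)h(x,y)^2$. The input cost is $c(x)=0$.

\emph{Gaussian model.} Inputs and outputs are real vectors, and
\[
Y_i=\sqrt\e\,s_iHx_i+Z_i,\qquad \Yt_i=\tilde H_{s_i}x_i+\tilde Z_i ,
\]
with independent standard Gaussian noise. Put $J(x)=\|Hx\|^2/2$, $c(x)=\|x\|^2$ and $\sigma=\|H\|^2/2$ (operator norm), so that $J\le\sigma c$.

We assume that $J$ is not identically zero. In both models, $D(p^{(1)}\|p^{(0)}|x)$ and $D(p^{(0)}\|p^{(1)}|x)$ equal $\e J(x)+O(\e^{3/2})$, with no remainder in the Gaussian model. The likelihood ratio of the $i$-th echo is $\Lambda_i=p^{(1)}(Y_i|X_i)/p^{(0)}(Y_i|X_i)$.

\subsection{Code definition}

Fix $P>0$. A code of length $n$ and rate $R$ consists of
\begin{itemize}
\item a message $M$, uniform on $[1:\lceil e^{nR}\rceil]$,
\item an encoder $x_i(m,y^{i-1})$ with $\sum_{i=1}^n c(x_i)\le nP$ for every message and echo sequence,
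\item a decoder $\hat m(\yt^n)$, and
\item alarm indicators $A_i(m,y^i)\in\{0,1\}$, $i\in[1:n]$.
\end{itemize}
Let $N_\nu$ be the first $i\ge\nu$ with $A_i=1$, and let $N_\nu=n+1$ if there is none.

\subsection{Performance metrics}

With $\Fc_i$ the $\sigma$-field generated by $(M,Y^i)$, define
\begin{align*}
P_e^{(n)}&=\max_{\nu\in[1:n]\cup\{\infty\}}\P_\nu(\hat M\ne M),\\
\FAR&=\max_m\frac1n\E_\infty\Big[\sum_{i=1}^nA_i\,\Big|\,M=m\Big],\\
\WADD&=\max_{\nu\in[1:n]}\esssup\E_\nu[N_\nu-\nu+1\,|\,\Fc_{\nu-1}].
\end{align*}
The essential supremum includes the worst message. Let $\Ds_\e(R,a)$ be the infimum of all $\Ds$ for which there are rate-$R$ codes, for all large $n$, with $\FAR\le a$, $\WADD\le\Ds$ and $P_e^{(n)}\to0$. Detection takes on the order of $1/\e$ symbols, so we write $a=\e\alpha$ and call $\alpha$ the scaled false alarm rate.

\begin{remark}
The formulation in~\cite{LS} has a single stopping time and keeps $\nu$ fixed as $n\to\infty$. At a fixed false alarm level, monitoring may then end after a time that does not grow with $n$, leaving the rest of the block free for communication. We therefore let monitoring continue after a false alarm and let the change occur anywhere in the block. For a detector that restarts after each alarm, $\FAR$ tends to the reciprocal of the mean time to false alarm, and $\WADD$ is Lorden's delay.
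\end{remark}

\subsection{Supplementary definitions}

For an input distribution $p$ of finite mean cost, let $J(p)$ and $c(p)$ be the means of $J$ and $c$, and let $I_s(p)=I(X;\Yt)$ in state $s$. Put $C_s=\max_{c(p)\le P}I_s(p)$ and $C=\min\{C_0,C_1\}$. Fano's inequality, applied with $\nu=\infty$ and $\nu=1$, rules out rates above $C$. For $\theta,z>0$, define
\begin{align}
\Phi_\theta&=\sup_p\,\{I_0(p)-\theta c(p)\},\qquad \gamma_\theta=\Phi_\theta+\theta P-R,\nonumber\\
q_\theta(z)&=\inf_{p:\,J(p)>0}\frac{\Phi_\theta-I_0(p)+\theta c(p)+z}{J(p)}. \label{eq:q}
\end{align}

\begin{lemma}\label{lem:q}
We have $0\le\Phi_\theta<\infty$. The function $q_\theta$ is positive, concave and nondecreasing, and for all $p$ and $z>0$,
\begin{align}
I_0(p)-\theta c(p)+q_\theta(z)J(p)\le\Phi_\theta+z. \label{eq:key}
\end{align}
In the Gaussian model, $q_\theta\le\theta/\sigma$.
\end{lemma}
\begin{IEEEproof}
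Some input has zero cost, and capacity grows at most logarithmically with cost, which gives the bounds on $\Phi_\theta$. The function $q_\theta$ is an infimum of increasing affine functions, and~\eqref{eq:key} restates the definitions. The numerator in~\eqref{eq:q} is at least $\max\{z,\theta c(p)/2-\Phi_{\theta/2}\}$, while $J$ is either bounded or at most $\sigma c$. Hence $q_\theta>0$. For the last claim, send a point mass to infinity along a top right singular vector of $H$.
\end{IEEEproof}

For $\theta,\lambda,t>0$, put $B=1+t/\lambda$ and $Q(u)=q_\theta(\lambda(u-1))$, and define
\begin{align}
d(\theta,\lambda,t)&=\int_0^t\frac{q_\theta(z)}{(\lambda+z)^2}\,dz=\frac1\lambda\int_1^B\frac{Q(u)}{u^2}\,du,\label{eq:d}\\
\beta(\theta,\lambda,t)&=\int_0^t\frac{q_\theta(z)}{\lambda+z}\,dz=\int_1^B\frac{Q(u)}{u}\,du.\label{eq:beta}
\end{align}

\section{Main Results}

The first theorem is the exact tradeoff. Achievability is proved in Sec.~\ref{sec:ach} and the converse in App.~\ref{app:conv}.

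\begin{theorem}\label{thm:main}
In the finite model and in the Gaussian model, for every $0\le R<C$ and $\alpha>0$,
\[
\lim_{\e\to0}\e\,\Ds_\e(R,\e\alpha)=\Ds^\star(R,\alpha),
\]
where
\begin{align}
\Ds^\star(R,\alpha)=\sup\big\{d(\theta,\lambda,t):\ \theta,\lambda,t>0,\ \ \alpha\beta(\theta,\lambda,t)<\lambda-\gamma_\theta\big\}.\label{eq:main}
\end{align}
\end{theorem}

In the finite model, $q_\theta=q$ does not depend on $\theta$, and $\gamma_\theta$ may be replaced by $\gamma=C_0-R$.

To describe the optimal strategy, let $u\ge1$ denote the exponential of the CuSum statistic. A \emph{rule} consists of an alarm threshold $B>1$ and a measurable family of input distributions $p_u$, $1\le u<B$, with $J(p_u)>0$ and bounded cost. The encoder uses composition $p_u$ while the statistic is at $u$. Define
\[
\langle f\rangle=\int_1^B\frac{B-u}{u^2J(p_u)}\,f(u)\,du
\]
and
\begin{align}
\bar\alpha=\frac1{\langle1\rangle},\qquad \bar\Ds=\frac{\langle u\rangle}{B},\qquad \bar I=\bar\alpha\langle I_0(p_u)\rangle,\qquad \bar c=\bar\alpha\langle c(p_u)\rangle.\label{eq:perf}
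\end{align}
These will be the scaled false alarm rate, the scaled delay, the rate and the cost of the rule. A fixed composition $p$ gives
\begin{align}
\frac1{\bar\alpha}=\frac{B-1-\log B}{J(p)},\qquad \bar\Ds=\frac{\log B-1+1/B}{J(p)},\label{eq:fixed}
\end{align}
which are the classical formulas for the Brownian CuSum test~\cite{M04}. A \emph{tangent rule} takes $p_u$ to be a minimizer in~\eqref{eq:q} at $z=\lambda(u-1)$, for $1<u<B$. The following is proved in App.~\ref{app:tangent}.

\begin{proposition}\label{prop:tangent}
Suppose that $q_\theta(0+)=0$ and that a tangent rule with parameters $(\theta,\lambda,B)$ exists. In the Gaussian model, let $P=\bar c$. Then $\Ds^\star(\bar I,\bar\alpha)=\bar\Ds$.
\end{proposition}

The name comes from the following picture for the finite model. Plot the pairs $(J(p),I_0(p))$. For a state-independent communication channel, they trace out the region~\eqref{eq:LS}, rescaled by $\e$. Draw the line from the point $(0,\,C_0+\lambda(u-1))$ that touches this set from above. Its slope is $-Q(u)$, and the point of contact is $p_u$. With no evidence of a change, the encoder sends at capacity. As evidence grows, it slides along the boundary toward the best sensing input.

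Next we consider rare false alarms, which is the regime of~\cite{SL,LS}. In the finite model, let
\[
J_*=\max_xJ(x),\qquad \Delta_\e=\max_xD(p^{(1)}\|p^{(0)}|x),\qquad C_*=\max\{I_0(p):J(p)=J_*\},
\]
and define
\begin{align*}
\kappa(\lambda)&=\int_0^\infty\frac{q(z)-z/J_*}{(\lambda+z)^2}\,dz,\\
K(R)&=\sup_{\lambda>C_0-R}\Big\{\kappa(\lambda)+\frac1{J_*}\log\Big(1-\frac{C_0-R}{\lambda}\Big)\Big\}.
\end{align*}
Since $0\le q(z)-z/J_*\le(C_0-C_*)/J_*$, we have $0\le K(R)<\infty$ for $R<C_0$.

\begin{theorem}\label{thm:small}
In the finite model, let $0\le R<C$. As $\e\to0$ and $\alpha\to0$ at any relative speed,
\[
\Ds_\e(R,\e\alpha)=\frac{\log(J_*/\alpha)-1}{\Delta_\e}+\frac{K(R)+o(1)}{\e}.
\]
\end{theorem}

The proof is in App.~\ref{app:small}. The first term does not depend on $R$, so $K(R)/\e$ is the delay caused by communication. The next two results, proved in App.~\ref{app:cor}, describe the extreme cases. Let $J_C$ be the largest value of $J(p)$ among the inputs that achieve $C_0$.

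\begin{corollary}\label{cor:finite}
In the finite model, for $0\le R<C_0$, we have $K(R)=0$ if and only if $R\le C_*$. If $J_C>0$, then as $R\uparrow C_0$,
\[
K(R)=\Big(\frac1{J_C}-\frac1{J_*}+o(1)\Big)\log\frac1{C_0-R}.
\]
\end{corollary}

\begin{corollary}\label{cor:gauss}
In the Gaussian model, let $0\le R<C_0$, and let $P_R<P$ be the least power at which the pre-change capacity is $R$. As $\alpha\downarrow0$, $\Ds^\star(R,\alpha)$ increases to
\[
\Ds_0^\star(R)=\sup_{\theta>0}\int_0^\infty\frac{q_\theta(z)}{(\gamma_\theta+z)^2}\,dz,
\qquad\text{and}\qquad
\frac1{\sigma P}\le\Ds_0^\star(R)\le\frac1{\sigma(P-P_R)}.
\]
If $J_C>0$, then $\Ds_0^\star(R)=(1/J_C+o(1))\log\frac1{C_0-R}$ as $R\uparrow C_0$.
\end{corollary}

For a fixed composition near capacity, $1/J_C$ is the slope of the delay against $\log(1/\alpha)$. For optimal codes, it multiplies the logarithm of the inverse gap to capacity instead.

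\section{Achievability}\label{sec:ach}

Fix $R<C$, $\alpha>0$ and $\Ds>\Ds^\star(R,\alpha)$. We show that $\Ds_\e(R,\e\alpha)\le\Ds/\e$ for all small $\e$. The parameters are chosen in this order: the rules, the subblock length $L$, the echo strength $\e$, and the block length $n$.

Call a rule \emph{simple} if $u\mapsto p_u$ is a step function whose values are types. The next lemma is proved in App.~\ref{app:tangent}, using tangent rules for finite sets of types.

\begin{lemma}\label{lem:select}
There are finitely many simple rules, each with $\bar\Ds<\Ds$, and a convex combination of their triples $(\bar I,\bar\alpha,\bar c)$ that satisfies $\bar I>R$, $\bar\alpha<\alpha$ and $\bar c<P$.
\end{lemma}

\subsection{Proposed joint communication and QCD strategy}

Arrange these rules in a periodic schedule. Give each rule a weight proportional to its number of occurrences per period divided by its $\bar\alpha$. Such weights approximate any convex combination, so we can choose the schedule to preserve the three strict inequalities. From now on, $(\bar I,\bar\alpha,\bar c)$ denotes this weighted average.

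Choose a type $p^{\rm post}$ with $I_1(p^{\rm post})>R$ and $c(p^{\rm post})<P$. Choose $\delta>0$ with $\min\{\bar I,I_1(p^{\rm post})\}>R+5\delta$. Let $\Qc$ be the finite set of all types in use, and let $\Xc_0$ be the union of their supports. Take a common denominator $L$ so large that
\begin{align}
|\Xc_0|\log(L+1)+\log|\Qc|<L\delta.\label{eq:L}
\end{align}
There are $k=\lfloor n/L\rfloor$ subblocks. In the last $n-kL$ positions, the encoder sends a zero-cost symbol and sets $A_i=1$.

\noindent\textbf{Codebook generation.} For each message $m$, each $j\in[1:k]$ and each $p\in\Qc$, draw $\xv_j(m|p)$ independently and uniformly from $\Tc_p$.

\noindent\textbf{Encoding and detection.} A \emph{cycle} starts with $U_0=1$ and uses the next rule in the schedule. If the statistic before subblock $j$ is $U_{j-1}=u$, the encoder sends $\xv_j(m|p_u)$. With $\Lv_j$ the likelihood ratio of the echo of this subblock, it computes
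\[
U_j=\max\{1,U_{j-1}\Lv_j\}.
\]
When $U_j\ge B$, it raises one alarm and starts a new cycle. We call this the \emph{basic scheme}, and we call one period of the schedule a \emph{round}.

\noindent\textbf{Latching and shutdown.} The encoder runs a second copy of the recursion that is never restarted. If this copy reaches $n^3$, the encoder \emph{latches}: from then on it uses $p^{\rm post}$ and sets $A_i=1$ at every symbol. If the next subblock would exceed the budget $nP$, it \emph{shuts down}: from then on it sends a zero-cost symbol and sets $A_i=1$.

\noindent\textbf{Message decoding.} For $p\in\Qc$ and a state pattern $\sv\in\{0,1\}^L$, let
\[
\imath_{p,\sv}(\xv;\tilde\yv)=\log\frac{p(\tilde\yv|\xv,\sv)}{|\Tc_p|^{-1}\sum_{\xv'\in\Tc_p}p(\tilde\yv|\xv',\sv)},
\]
with value $-\infty$ if the numerator vanishes. The decoder outputs the unique $m$ for which there are a sequence $(p_1,\ldots,p_k)\in\Qc^k$ and a change point, with state patterns $\sv_1,\ldots,\sv_k$, such that
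\begin{align}
\sum_{j=1}^k\imath_{p_j,\sv_j}\big(\xv_j(m|p_j);\tilde\yv_j\big)>n(R+2\delta).\label{eq:dec}
\end{align}
Thus the receiver is told neither the compositions nor the change point.

If a subblock lies entirely before or entirely after the change, the conditional law of $\Lv_j$ depends only on its type. Hence the next lemma, proved in Sec.~\ref{sec:qcd}, holds for every codebook and every message.

\begin{lemma}\label{lem:cycle}
Fix a simple rule and $L$, and let $\tau$ be the number of subblocks until the alarm. As $\e\to0$, we have $\sup_u\E_\infty[\tau|U_0=u]=O(1/\e)$ and, for every step function $f\ge0$,
\begin{align}
\e L\E_\infty\Big[\sum_{j=1}^\tau f(U_{j-1})\,\Big|\,U_0=1\Big]&\to\langle f\rangle,\label{eq:pre}\\
\sup_{1\le u<B}\e L\E_1[\tau\,|\,U_0=u]&\le\bar\Ds+o(1).\label{eq:post}
\end{align}
\end{lemma}

Under $\P_\infty$, the rounds of the basic scheme are i.i.d. Their lengths have geometric tails, by the first claim of the lemma and the Markov property. Let $I_\e$ and $c_\e$ be the long-run averages of $I_0$ and $c$ over the types used, and let $a_\e$ be the long-run number of alarms per symbol. By~\eqref{eq:pre} and the renewal reward theorem, $(I_\e,a_\e/\e,c_\e)\to(\bar I,\bar\alpha,\bar c)$. Fix $\e$ so small that
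\[
I_\e>R+5\delta,\qquad a_\e<\e\alpha,\qquad c_\e<P .
\]

\subsection{Communication probability of error analysis}

We first analyze the encoder without shutdown. Let $p_j$ be the type used in subblock $j$, and fix a small $\delta'>0$. Let $\Gc$ be the event that the following three conditions hold.
\begin{enumerate}
\item No subblock that ends before $\nu$ triggers the latch.
\item Summed over the subblocks that end before $\nu$, each of $I_0(p_j)-I_\e$ and $c(p_j)-c_\e$ is at most $\delta'k$ in absolute value.
\item The latch is triggered by the end of the first $\lceil\sqrt n\rceil$ fully post-change subblocks, if there are that many.
\end{enumerate}

Before the change, a product of likelihood ratios is a mean-one martingale. The maximal inequality and a union bound over starting points show that 1) fails with probability at most $k/n^3$.

In the basic scheme, each sum in 2) consists of at most $k$ complete rounds and part of one more. Complete rounds contribute i.i.d.\ centered terms with exponential moments. By the Chernoff bound and a union bound over the number of rounds, the probability that 1) holds and 2) fails is exponentially small in $k$.

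Every type in the basic scheme has $J>0$. After the change, the conditional mean of $\Lv_j^{-1/2}$ is therefore a Bhattacharyya coefficient bounded by some $\rho<1$. By Markov's inequality, 3) fails with probability at most $n^{3/2}\rho^{\sqrt n}$. Altogether,
\begin{align}
\max_\nu\P_\nu(\Gc^c)=O(n^{-2}).\label{eq:G}
\end{align}
For small $\delta'$ and large $n$, the total cost on $\Gc$ is below $nP$. So on $\Gc$ the actual encoder does not shut down.

Consider the left side of~\eqref{eq:dec} for the true message, types and change point, with the codebook random. Given the earlier subblocks, the $j$-th input is uniform on $\Tc_{p_j}$. The conditional mean of the $j$-th term is therefore a mutual information, and so is nonnegative. For a subblock of type $p$ lying entirely in state $s$, this mean is at least
\[
\log|\Tc_p|-\sum_{i=1}^LH(X_i|\Yt_i)\ \ge\ LI_s(p)-|\Xc_0|\log(L+1)\ \ge\ L(I_s(p)-\delta).
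\]
On $\Gc$, the conditional means thus add up to at least $n(R+3\delta)$, for small $\delta'$ and large $n$.

Each term is at most $L\log|\Xc_0|$, and is below $-v$ with conditional probability at most $e^{-v}$. The centered terms are thus martingale differences with bounded fourth moments. By Burkholder's and Markov's inequalities, their sum is at most $-n\delta$ with probability $O(n^{-2})$. Hence the true message fails~\eqref{eq:dec} with probability $O(n^{-2})$, uniformly in $\nu$.

The codebook entries of a wrong message are independent of $\Yt^n$. For a fixed type sequence and change point, the exponential of the left side of~\eqref{eq:dec} then has mean at most one. By~\eqref{eq:L}, some wrong message passes the test with probability at most
\[
e^{nR}(n+1)|\Qc|^ke^{-n(R+2\delta)}\le(n+1)e^{-n\delta}.
\]
Summing over the $n+1$ true change points shows that some codebook has $P_e^{(n)}=O(1/n)$.

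\subsection{QCD analysis}\label{sec:qcd}

Under $\P_\infty$, the bound~\eqref{eq:G} holds for every codebook and message, and on $\Gc$ the code agrees with the basic scheme. The renewal theorem gives $\FAR\le a_\e+o(1)<\e\alpha$ for large $n$.

Within $L$ symbols of any change point, the current subblock ends. At that time either an alarm is raised or the statistic lies in $[1,B)$, and all later subblocks are post-change. Latching, shutdown and the end of the block can only bring the next alarm forward. By~\eqref{eq:post}, $\e\WADD\le\max\bar\Ds+o(1)<\Ds$ for small $\e$, where the maximum is over the rules in the schedule. It remains to prove the lemma.

\begin{IEEEproof}[Proof of Lem.~\ref{lem:cycle}]
Put $W_j=\log U_j$ and $b=\log B$. Upper signs refer to $\P_1$ and lower signs to $\P_\infty$. In both models, a subblock of type $p$ satisfies
\[
\E\log\Lv=\pm\e LJ(p)+O(\e^{3/2}),\quad \E(\log\Lv)^2=2\e LJ(p)+O(\e^{3/2}),\quad \E|\log\Lv|^3=O(\e^{3/2}).
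\]
For a smooth, compactly supported $g\ge0$, let
\begin{align}
\phi_+(w)=\int_{-\infty}^w(1-e^{v-w})g(v)\,dv,\qquad \phi_-(w)=\int_{-\infty}^w(e^{w-v}-1)g(v)\,dv.\label{eq:phi}
\end{align}
These functions are nonnegative and nondecreasing, and $\phi_\pm''\pm\phi_\pm'=g$. Modify them above $b+1$ so that they remain smooth and nondecreasing and are eventually constant. By Taylor's formula, uniformly in $w\in[0,b]$,
\begin{align}
\E\phi_\pm(w+\log\Lv)-\phi_\pm(w)=\e LJ(p)g(w)+O(\e^{3/2}).\label{eq:taylor}
\end{align}
Reflection at zero can only increase $\phi_\pm$. It has no effect if $g$ vanishes on $(-\infty,0]$.

First take $g\ge1$ on $[0,b]$. Since $J(p_u)$ is bounded below and $\phi_\pm$ is bounded, optional stopping gives $\E\tau=O(1/\e)$ under both measures, uniformly in the starting point. The remainders in~\eqref{eq:taylor} therefore add up to $O(\sqrt\e)$ in expectation. For each $\xi>0$, the probability that some increment up to $\tau$ exceeds $\xi$ is $O(\sqrt\e/\xi^3)$. Hence $W_\tau\to b$ in probability.

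For general $g$, optional stopping now gives
\[
\e L\E\sum_{j=1}^\tau J(p_{U_{j-1}})\,g(W_{j-1})\le\phi_\pm(b)+o(1),
\]
uniformly in $W_0$. Equality holds if $W_0=0$ and $g$ vanishes on $(-\infty,0]$. Substituting $u=e^v$,
\[
\phi_-(b)=\int_0^B\frac{B-u}{u^2}\,g(\log u)\,du,\qquad \phi_+(b)=\int_0^B\frac{B-u}{Bu}\,g(\log u)\,du .
\]
The function $v\mapsto f(e^v)/J(p_{e^v})$ on $[0,b)$, extended by zero, is a step function. It lies between two smooth nonnegative compactly supported functions that are arbitrarily close in $L^1$, and the smaller one vanishes on $(-\infty,0]$. This proves~\eqref{eq:pre}. The upper approximation with $f=1$ proves~\eqref{eq:post}.
\end{IEEEproof}

\section{Numerical Examples}

\subsection{Binary channel example}

As in the binary example of~\cite{LS}, let the communication channel be a state-independent $Z$-channel with crossover probability $\zeta<1$, and let only the input $1$ reveal the change. Normalize so that $J(x)=x$. Maximizing $I_0(p)+qp(1)$ over $p$ shows that the tangent rule is
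\[
p_u(1)=\min\Big\{1,\ \frac{1-e^{-C_0-\lambda(u-1)}}{1-\zeta}\Big\}.
\]
For $\zeta=0$, this gives $q(z)=\log(2e^z-1)$ and $p_u(0)=\frac12e^{-\lambda(u-1)}$. The fraction of zeros decays doubly exponentially in the CuSum statistic $\log u$.

Take $\zeta=0$, $\lambda=0.1$ and $B=1000$. Evaluating~\eqref{eq:perf} gives $1/\bar\alpha\approx1712$, $\bar I\approx0.653$ and $\bar\Ds\approx7.55$. This point is optimal by Prop.~\ref{prop:tangent}. Tab.~\ref{tab:binary} compares it with fixed compositions, evaluated by~\eqref{eq:fixed} at the same false alarm rate. At equal delay, adaptation raises the rate from about $66\%$ to about $94\%$ of capacity.

\begin{table}[h]
\centering
\caption{Binary example with $\zeta=0$ and $1/\alpha\approx1712$.}
\label{tab:binary}
\begin{tabular}{l|c|c}
Strategy & Rate (nats) & Scaled delay\\ \hline
Tangent rule & $0.653$ & $7.55$\\
Fixed composition, same rate & $0.653$ & $9.38$\\
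Fixed composition, same delay & $0.457$ & $7.55$\\
All-one input & $0$ & $6.45$
\end{tabular}
\end{table}

\subsection{Gaussian example}

Consider the scalar model with $\tilde H_0=\tilde H_1=1$. The region~\eqref{eq:LS} is then a rectangle, as observed in~\cite{LS}, because a full-power Gaussian input is best for both tasks. With adaptive power there is a tradeoff. Minimizing~\eqref{eq:q} shows that the tangent rule uses Gaussian inputs whose power $P_u$ solves
\[
\log(1+P_u)-\frac{P_u}{1+P_u}=2\Phi_\theta+2\lambda(u-1).
\]
The encoder saves power while the statistic is low and spends it in bursts when the statistic is high. The uneven power costs rate. By Cor.~\ref{cor:gauss},
\[
\frac{2}{H^2P}\le\Ds_0^\star(R)\le\frac{2}{H^2(1+P-e^{2R})},
\]
and $\Ds_0^\star(R)\sim\frac{2}{H^2P}\log\frac1{C-R}$ as $R\uparrow C$. At constant power, by contrast, the scaled delay~\eqref{eq:fixed} grows like $\frac2{H^2P}\log\frac1\alpha$ at every rate.

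\section{Discussion}

For one known post-change state and a weak echo, we determined the optimal tradeoff among rate, delay and false alarms over all feedback codes. The optimal code moves along the boundary of the Lim--Seo region as the evidence changes.

Two restrictions remain. With several post-change states, our converse applies to each state separately, but we do not know whether these bounds can be met together. At a fixed echo strength, describing the CuSum statistic to the receiver need not have negligible rate, and we have no exact formula. In particular, Cor.~\ref{cor:gauss} takes $\e\to0$ before $\alpha\to0$ and does not assert bounded delay at fixed $\e$.

\appendices

\section{Proof of the Converse of Theorem~\ref{thm:main}}\label{app:conv}

Take any sequence of codes, and work under $\P_\infty$ with $M$ uniform. Whatever detector the code uses, define $U_0=1$ and
\[
T_i=U_{i-1}\Lambda_i,\qquad U_i=\max\{1,(1-A_i)T_i\}.
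\]
Write $\Eb[\cdot]=\frac1n\sum_{i=1}^n\E_\infty[\cdot]$. For $B>1$ and a bounded measurable $F\ge0$ on $(1,B)$, put
\[
V(u)=\int_1^B(u-v)^+\frac{F(v)}{v^2}\,dv,\qquad \Gamma(F)=\frac1\e\Eb[V(T_i)-V(U_{i-1})].
\]
We show that a short delay forces the drift $\Gamma(F)$ to be large, while a high rate forces it to be small. Terms $o_n(1)$ vanish as $n\to\infty$ with all else fixed.

\begin{lemma}\label{lem:lower}
Let $\lambda>0$, $d=\lambda^{-1}\int_1^BF(v)v^{-2}dv$ and $\beta=\int_1^BF(v)v^{-1}dv$. If $\WADD\le d/\e$ and $\FAR\le\e\alpha$, then
\[
\Gamma(F)\ge\lambda\Eb[U_{i-1}]-\alpha\beta-o_n(1).
\]
\end{lemma}
\begin{IEEEproof}
Following~\cite{M86}, define weights $\omega_0=1$ and $\omega_i=U_i-(1-A_i)T_i\in[0,1]$. Unrolling the recursion gives
\[
U_i=\sum_{\nu=1}^{i+1}\omega_{\nu-1}\prod_{j=\nu}^i(1-A_j)\Lambda_j .
\]
By a change of measure,
\begin{align}
\E_\infty U_i=\sum_{\nu=1}^{i+1}\E_\infty\big[\omega_{\nu-1}\P_\nu(N_\nu>i\,|\,\Fc_{\nu-1})\big],\label{eq:unroll}
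\end{align}
where the probability is one for $\nu=i+1$. Summing over $i<n$ yields
\[
\sum_{i=0}^{n-1}\E_\infty U_i\le\frac d\e\sum_{i=0}^{n-1}\E_\infty\omega_i .
\]
Since $\E_\infty T_i=\E_\infty U_{i-1}$, we also have
\[
\sum_{i=0}^n\E_\infty\omega_i=\E_\infty U_n+\sum_{i=1}^n\E_\infty[A_iT_i].
\]
Markov's inequality in~\eqref{eq:unroll} gives $\E_\infty U_n\le1+\frac d\e\sum_{\nu=1}^n(n-\nu+2)^{-1}=o(n)$. Therefore
\begin{align}
\e\Eb[U_{i-1}]\le d\,\Eb[A_iT_i]+o_n(1).\label{eq:lorden}
\end{align}
Now $V\ge0$ vanishes on $[0,1]$, so $V(U_i)=(1-A_i)V(T_i)$. Telescoping gives $\e\Gamma(F)\ge\Eb[A_iV(T_i)]$. Dropping the positive part in the definition of $V$ gives $V(u)\ge\lambda du-\beta$. The claim follows from~\eqref{eq:lorden} and $\Eb[A_i]\le\e\alpha$.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
Fix $\theta,\lambda,\alpha_0>0$ and $B_0>1$, and let $Q(u)=q_\theta(\lambda(u-1))$. Suppose that $F(v)\le Q(\min\{v,B_0\})$, $\FAR\le\e\alpha_0$ and $P_e^{(n)}\to0$. Then
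\[
\Gamma(F)\le\gamma_\theta-\lambda+\lambda\Eb[\min\{U_{i-1},B_0\}]+o_n(1)+o_\e(1),
\]
where $o_\e(1)\to0$ as $\e\to0$, uniformly in the codes, $B$ and $F$.
\end{lemma}
\begin{IEEEproof}
Fix $\delta>0$ and $\eta>2P$.

\emph{Step 1: the drift of one symbol.} Since $\E_\infty[\Lambda|x]=1$, Taylor's formula gives
\begin{align}
\E_\infty[V(u\Lambda)-V(u)\,|\,x]=\E_\infty\Big[\int_u^{u\Lambda}\frac{u\Lambda-v}{v^2}F(v)\,dv\,\Big|\,x\Big],\label{eq:rem}
\end{align}
with $F=0$ outside $(1,B)$. The right side is monotone in $F$. If $F$ is replaced by $1$ everywhere, the integral becomes $\psi(\Lambda)=\Lambda-1-\log\Lambda$, whose mean is $D(p^{(0)}\|p^{(1)}|x)$.

Uniformly over $c(x)\le\eta$, we have $\E_\infty[\psi(\Lambda)\mathbf 1\{\Lambda>e^\delta\}|x]=o(\e)$. Indeed, this expectation is eventually zero in the finite model and exponentially small in $1/\e$ in the Gaussian model. Inputs with $c(x)>\eta$ occur only in the Gaussian model, where $F\le\theta/\sigma$ by Lem.~\ref{lem:q}. Hence, for $u\ge1$,
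\begin{align}
\frac1\e\E_\infty[V(u\Lambda)-V(u)\,|\,x]\le
\begin{cases}J(x)\,Q(e^\delta\min\{u,B_0\})+o_\e(1),&c(x)\le\eta,\\ \theta c(x),&c(x)>\eta.\end{cases}\label{eq:drift}
\end{align}

\emph{Step 2: the statistic has a short description.} For $\xi\in[0,\delta)$, define
\[
G_i'=\Big\lfloor\frac{\log\min\{U_{i-1},B_0\}+\xi}{\delta}\Big\rfloor,\qquad G_i''=\mathbf 1\{c(X_i)>\eta\},\qquad G_i=(G_i',G_i'').
\]
If $A_i=0$, the logarithm inside the floor moves by at most $|\log\Lambda_i|$. Averaged over a uniform $\xi$,
\[
\P_\infty(G_{i+1}'\ne G_i')\le\E_\infty A_i+\delta^{-1}\E_\infty|\log\Lambda_i| .
\]
We have $\Eb|\log\Lambda_i|=O(\sqrt\e)$. This is immediate in the finite model. In the Gaussian model, Jensen's inequality gives the bound $\sqrt{2\e\sigma P}+\e\sigma P$.

Fix a shift $\xi$ for which the average probability of a move is $O(\sqrt\e)$. The variable $G_i'$ takes at most $2+\delta^{-1}\log B_0$ values. The chain rule, Fano's inequality and concavity then give $H(G_1',\ldots,G_n')/n\le o_\e(1)+o_n(1)$. Since $\Eb[G_i'']\le P/\eta$,
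\begin{align}
H(G^n)/n\le H_2(P/\eta)+o_\e(1)+o_n(1).\label{eq:HG}
\end{align}

\emph{Step 3: single-letterization.} The encoder does not observe $\Yt^n$. Given $(M,Y^n)$, which determines $(X^n,G^n)$, the sequence $\Yt^n$ is therefore the output of the memoryless channel with input $X^n$. Let $(X,\Yt,G)$ be $(X_i,\Yt_i,G_i)$ at a uniformly chosen index. By concavity of mutual information in the input,
\[
I(M;\Yt^n)\le H(G^n)+\sum_{i=1}^nI(X_i;\Yt_i|G^n)\le H(G^n)+nI(X;\Yt|G).
\]
By Fano's inequality,
\begin{align}
R\le I(X;\Yt|G)+H(G^n)/n+o_n(1).\label{eq:fano}
\end{align}

Let $u_\ell=e^{(\ell+1)\delta-\xi}$. On $\{G_i'=\ell\}$ we have $\min\{U_{i-1},B_0\}<u_\ell\le e^\delta\min\{U_{i-1},B_0\}$. For the law $p$ of $X$ given $G=(\ell,0)$, inequality~\eqref{eq:key} gives
\[
I_0(p)+Q(e^\delta u_\ell)J(p)\le\Phi_\theta+\theta c(p)+\lambda(e^\delta u_\ell-1).
\]
For the law $p$ of $X$ given $G=(\ell,1)$, the same right side is at least $\theta c(p)$. These latter values of $G$ have total probability $\pi\le P/\eta$. By concavity, they contribute at most $\pi C_0(P/\pi)$ to $I(X;\Yt|G)$, where $C_0(\cdot)$ is the pre-change capacity as a function of power. This contribution is at most $r(\eta)=(P/\eta)C_0(\eta)$, which vanishes as $\eta\to\infty$.

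Averaging over $G$ and using~\eqref{eq:drift}, we obtain
\[
I(X;\Yt|G)+\Gamma(F)\le\Phi_\theta+\theta P-\lambda+\lambda\Eb[\min\{U_{i-1},B_0\}]+\lambda B_0(e^{2\delta}-1)+r(\eta)+o_\e(1).
\]
Combine this with~\eqref{eq:HG} and~\eqref{eq:fano}. Since $\delta$ can be arbitrarily small and $\eta$ arbitrarily large, the lemma follows.
\end{IEEEproof}

Now let $(\theta,\lambda,t)$ be feasible in~\eqref{eq:main}, and take $B_0=B=1+t/\lambda$ and $F=Q$. If $\e\Ds_\e(R,\e\alpha)<d(\theta,\lambda,t)$, the two lemmas give
\[
\lambda-\gamma_\theta\le\alpha\beta(\theta,\lambda,t)+o_\e(1).
\]
For small $\e$ this contradicts feasibility. Hence $\liminf_{\e\to0}\e\Ds_\e(R,\e\alpha)\ge\Ds^\star(R,\alpha)$.

\section{Proofs of Proposition~\ref{prop:tangent} and Lemma~\ref{lem:select}}\label{app:tangent}

\begin{lemma}\label{lem:ident}
Let $\Qc$ be a set of input distributions with $J>0$, and let $\hat\Phi\ge\sup_\Qc(I_0-\theta c)$. Define $\hat q$ by~\eqref{eq:q}, with $\hat\Phi$ in place of $\Phi_\theta$ and the infimum taken over $\Qc$. Define $\hat d$ and $\hat\beta$ from $\hat q$ by~\eqref{eq:d} and~\eqref{eq:beta}. Suppose that $\hat q(0+)=0$, and that a rule with threshold $B=1+t/\lambda$ attains the infimum at $z=\lambda(u-1)$ for each $u\in(1,B)$. Then
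\begin{align}
\bar\Ds=\hat d,\qquad \bar I-\theta\bar c=\hat\Phi-\lambda+\bar\alpha\hat\beta.\label{eq:ident}
\end{align}
\end{lemma}
\begin{IEEEproof}
The function $\hat Q(u)=\hat q(\lambda(u-1))$ is concave, with $\hat Q(1+)=0$. The affine function that attains the infimum at $u$ is a supporting line, so $\hat Q'(u)=\lambda/J(p_u)$ almost everywhere. Integration by parts gives
\[
\lambda\bar\Ds=\int_1^B\Big(\frac1u-\frac1B\Big)\hat Q'(u)\,du=\int_1^B\frac{\hat Q(u)}{u^2}\,du=\lambda\hat d .
\]
Next, apply $\langle\cdot\rangle$ to the identity $\hat\Phi-I_0(p_u)+\theta c(p_u)+\lambda(u-1)=J(p_u)\hat Q(u)$. This gives
\[
\frac{\hat\Phi-\lambda-\bar I+\theta\bar c}{\bar\alpha}+\lambda B\bar\Ds=\int_1^B\frac{B-u}{u^2}\hat Q(u)\,du=\lambda B\hat d-\hat\beta,
\]
and the second claim follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Prop.~\ref{prop:tangent}]
Put $R=\bar I$, $\alpha=\bar\alpha$ and $t=\lambda(B-1)$. By~\eqref{eq:ident}, $(\theta,\lambda,t')$ is feasible in~\eqref{eq:main} for every $t'<t$. In the finite model we first decrease $\theta$, which does not affect the rule. Hence $\Ds^\star\ge d(\theta,\lambda,t)=\bar\Ds$.

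Conversely, take any $(\theta_1,\lambda_1,t_1)$, with associated $B_1,Q_1,d_1,\beta_1$. Apply $\langle\cdot\rangle$ to~\eqref{eq:key} with $\theta_1$, $p=p_u$ and $z=\lambda_1(u-1)$. This gives
\[
\frac{\gamma_{\theta_1}-\lambda_1}{\alpha}+\lambda_1B\bar\Ds\ \ge\int_1^B\frac{B-u}{u^2}Q_1(u)\,du\ \ge\int_1^{B_1}\frac{B-u}{u^2}Q_1(u)\,du=\lambda_1Bd_1-\beta_1 .
\]
The second inequality holds because the integrand changes sign at $B$. If the triple is feasible, it follows that $d_1<\bar\Ds$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lem.~\ref{lem:select}]
\emph{Step 1: creating slack.} Let $\Ds'$ be the value of~\eqref{eq:main} at $(R',\alpha',P')=(R+\delta,\alpha-\delta,P-\delta)$. Since $\gamma_\theta\ge\max\{C_0-R,\theta P-R\}$, the ratio $(1+\theta)/\gamma_\theta$ is bounded. A triple that is feasible for the primed parameters therefore satisfies $\lambda>\rho(\gamma_\theta+\alpha\beta)$, where $\rho<1$ depends only on $\delta$ and tends to one as $\delta\to0$.

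Replacing $\lambda$ by $\lambda/\rho$ decreases $\beta$ and multiplies $d$ by at least $\rho^2$. The new triple is feasible for the original parameters. Hence $\Ds'\le\Ds^\star(R,\alpha)/\rho^2$, and we fix $\delta$ so small that $\Ds'<\Ds$.

\emph{Step 2: separation.} Consider the triples $(r,a,v)$ such that $r\le\bar I$, $a\ge\bar\alpha$ and $v\ge\bar c$ for some simple rule with $\bar\Ds<\Ds$. It suffices to show that $(R',\alpha',P')$ lies in their closed convex hull. If it does not, there are $\mu_0,\mu,\theta\ge0$ such that
\begin{align}
\sup\,(\mu_0\bar I-\mu\bar\alpha-\theta\bar c)<\mu_0R'-\mu\alpha'-\theta P',\label{eq:sep}
\end{align}
with the supremum over those rules. Every rule has $\bar I-\bar\alpha-\bar c\le\Phi_1$. We may therefore add the same small positive number to all three multipliers, and then normalize so that $\mu_0=1$ and $\mu,\theta>0$.

\emph{Step 3: choice of $\lambda$ and $t$.} Since $q_\theta$ is positive and nondecreasing, each $\lambda>0$ has a unique $t(\lambda)$ with $\beta(\theta,\lambda,t(\lambda))=\mu$. The function $t(\lambda)$ is continuous and increasing. Along this curve,
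\[
\frac{\mu}{\lambda+t(\lambda)}\le d\le\frac\mu\lambda ,
\]
so $d\to0$ as $\lambda\to\infty$. As $\lambda\to0$, we have $d\to\infty$. If $t(0+)=0$, this follows from the lower bound. Otherwise it follows from $\int_0^{t(0+)}q_\theta(z)z^{-2}dz=\infty$, which holds by concavity. Choose $(\lambda,t)$ with $\beta=\mu$ and $\Ds'<d<\Ds$.

\emph{Step 4: finite sets of types.} Enumerate the types with $J>0$, restricted to rational support points in the Gaussian model. Every input distribution can be approximated by these types so that $J$ and $c$ converge and $I_0$ does not drop in the limit. In the Gaussian model this follows from quantization and the lower semicontinuity of mutual information.

Let $\Qc_j$ consist of the first $j$ types, and let $\hat\Phi_j=\max_{\Qc_j}(I_0-\theta c)$, so that $\hat\Phi_j\uparrow\Phi_\theta$. The function $\hat q_j$ is piecewise affine and vanishes at zero. Its minimizers therefore define a simple rule to which Lem.~\ref{lem:ident} applies.

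For $z>0$, the approximation gives $\limsup_j\hat q_j(z)\le q_\theta(z)$. Also $\hat q_j(z)\ge q_\theta(z-\Phi_\theta+\hat\Phi_j)$ for large $j$. Thus $\hat q_j\to q_\theta$, boundedly on $(0,t]$, so $\hat d_j\to d$ and $\hat\beta_j\to\mu$. For large $j$ the rule has $\bar\Ds<\Ds$, and $\bar\alpha\le1/\bar\Ds$ stays bounded. By~\eqref{eq:ident},
\[
\bar I-\mu\bar\alpha-\theta\bar c\to\Phi_\theta-\lambda .
\]
Now~\eqref{eq:sep} says that $(\theta,\lambda,t)$ is feasible for the primed parameters. This contradicts $d>\Ds'$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Put $J_\e=\Delta_\e/\e=J_*+O(\sqrt\e)$. Let $x_\e$ be an input that attains $\Delta_\e$. For small $\e$ we have $J(x_\e)=J_*$. In the finite model, $\Lambda=1+O(\sqrt\e)$ uniformly. Terms $o(1)$ below refer to the joint limit.

\subsection{Lower bound}

Fix $\lambda>\gamma$, $0<\rho<1-\gamma/\lambda$ and $B_0>1$, and put $B=\rho J_*/\alpha$. On $(1,B)$, let $F=F_0+F_1$, where
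\[
F_0(v)=Q(\min\{v,B_0\}),\qquad F_1(v)=\lambda(v-B_0)^+/J_\e .
\]
We bound~\eqref{eq:rem} for $F_1$. If $u\ge2B_0$, the range of integration lies above $B_0$, and direct integration gives the bound
\[
\frac\lambda{J_\e}\big[uD(p^{(1)}\|p^{(0)}|x)-B_0D(p^{(0)}\|p^{(1)}|x)\big]\le\e\lambda(u-B_0)+O(\e^{3/2}).
\]
If $u<2B_0$, then $F_1\le\lambda(u-B_0)^+/J_\e+O(\sqrt\e)$ on that range, which gives the bound $\e\lambda(u-B_0)^++O(\e^{3/2})$. Thus, uniformly in $B$,
\[
\Gamma(F_1)\le\lambda\Eb[(U_{i-1}-B_0)^+]+O(\sqrt\e).
\]

Let $d$ and $\beta$ be as in Lem.~\ref{lem:lower} for $F$, and suppose that $\e\Ds_\e(R,\e\alpha)<d$. Apply Lem.~\ref{lem:lower} to $F$ and Lem.~\ref{lem:upper} to $F_0$. Since $\Gamma(F)=\Gamma(F_0)+\Gamma(F_1)$, we get $\lambda-\gamma-\theta P\le\alpha\beta+o(1)$. But $\alpha\beta\to\lambda\rho<\lambda-\gamma$, which is a contradiction for small $\theta$. Hence, for small $\e$ and $\alpha$,
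\[
\e\Ds_\e(R,\e\alpha)\ge d\ge\frac{\log B-1}{J_\e}+\int_0^{\lambda(B_0-1)}\frac{q(z)-z/J_*}{(\lambda+z)^2}\,dz-o(1),
\]
where the second inequality follows by evaluating $d$. Let $B_0\to\infty$ and $\rho\uparrow1-\gamma/\lambda$, and optimize over $\lambda$.

\subsection{Upper bound}

We use step functions $p_u$ on $[1,\infty)$ whose values are types with $J>0$, and which equal the point mass at $x_\e$ for all $u$ beyond some $B_0$. The threshold $B$ will tend to infinity. Define
\[
\bar T=\int_1^\infty\frac{du}{u^2J(p_u)},\qquad \bar I=\frac1{\bar T}\int_1^\infty\frac{I_0(p_u)\,du}{u^2J(p_u)},\qquad \bar\kappa=\int_1^\infty\Big(\frac1{J(p_u)}-\frac1{J_*}\Big)\frac{du}u,\qquad \bar a=\frac{e^{J_*\bar\kappa}}{J_*\bar T}.
\]

\emph{Step 1: a uniform version of Lem.~\ref{lem:cycle}.} Let $f\ge0$ be a step function that is constant beyond $B_0$. We claim that, as $\e\to0$ and $B\to\infty$ jointly,
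\begin{align}
\frac{\e L}B\E_\infty\Big[\sum_{j=1}^\tau f(U_{j-1})\,\Big|\,U_0=1\Big]&\to\int_1^\infty\frac{f(u)\,du}{u^2J(p_u)},\label{eq:pre2}\\
\sup_u\e L\E_1[\tau\,|\,U_0=u]&\le\frac{\log B-1}{J_\e}+\bar\kappa+o(1).\label{eq:post2}
\end{align}
Put $b_0=\log B_0$. Use~\eqref{eq:phi}, unmodified, with a smooth $g\ge0$ that vanishes below $-1$ and is constant above $b_0+1$. Here $W_\tau=\log B+O(\sqrt\e)$ surely.

Let $c_g=\int e^{-v}g(v)\,dv$. The function $\phi_-(w)-c_ge^w$ is affine above $b_0+1$, and $e^w$ has no drift because $\E_\infty\Lv=1$. So~\eqref{eq:taylor} holds for $\phi_-$ uniformly in $w\ge0$. Taking $g\ge1$ on $[0,\infty)$ gives $\E_\infty\tau=O(B/\e)$, so the remainders add up to $o(B)$. Also $\phi_-(W_\tau)/B\to c_g$. Approximating from both sides as before proves~\eqref{eq:pre2}.

For~\eqref{eq:post2}, take $g(w)\ge1/J(p_{e^w})$ on $[0,\infty)$, with $g=1/J_*$ above $b_0+1$. There, $\phi_+$ is $w/J_*$ plus a combination of $1$ and $e^{-w}$. Since $\E_1\Lv^{-1}=1$, its drift above $b_0+2$ is exactly $\e LJ_\e/J_*$. Below $b_0+2$, the drift is at least this value minus $O(\e^{3/2})$.

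The expected number of steps below $b_0+2$ is $O(1/\e)$, uniformly in $B$. Indeed, the bounded increasing function $-e^{-w/2}$ on $[0,\infty)$ has drift at least $e^{-w/2}(1-\E_1\Lv^{-1/2})$, and $1-\E_1\Lv^{-1/2}=\e LJ(p)/4+O(\e^{3/2})$. Therefore
\[
\frac{J_\e}{J_*}\,\e L\E_1\tau\le\phi_+(\log B)+o(1)=\frac{\log B-1}{J_*}+\int\Big(g(v)-\frac{\mathbf 1\{v\ge0\}}{J_*}\Big)dv+o(1).
\]
The last integral can be made arbitrarily close to $\bar\kappa$, which proves~\eqref{eq:post2}.

\emph{Step 2: tangent rules.} Fix $\lambda>0$. Take the rules of Step 4 in the proof of Lem.~\ref{lem:select}, with $j$ so large that $\Qc_j$ contains a type with $J=J_*$, and extend them to all $u\ge1$. For large $u$, the minimizing type has $J=J_*$. Letting $B\to\infty$ in~\eqref{eq:ident} gives
\[
\bar\kappa=\int_0^\infty\frac{\hat q_j(z)-z/J_*}{(\lambda+z)^2}\,dz,\qquad \bar I=\hat\Phi_j-\lambda+\lambda e^{-J_*\bar\kappa}\,\bar a .
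\]
Replacing $p_u$ by the point mass at $x_\e$ beyond a large $B_0$ leaves $\bar\kappa$ and $\bar a$ unchanged and changes $\bar I$ by $O(1/B_0)$. As $j\to\infty$, we have $\bar\kappa\to\kappa(\lambda)$ by dominated convergence, and $\bar a\le e^{J_*\bar\kappa}$ stays bounded. With $\mu(\lambda)=\lambda e^{-J_*\kappa(\lambda)}$, we conclude that
\begin{align}
\sup\,\big(\bar I-\mu(\lambda)\bar a\big)\ge C_0-\lambda,\label{eq:support}
\end{align}
where the supremum is over all the step functions considered in this subsection.

\emph{Step 3: separation.} Let $K'>K(R)$. We claim that some convex combination of pairs $(\bar I,\bar a)$ has $\bar I>R$ and $\bar a<e^{J_*K'}$. Otherwise there are $\mu_0,\mu\ge0$, not both zero, such that every pair satisfies
\[
\mu_0\bar I-\mu\bar a\le\mu_0R-\mu e^{J_*K'} .
\]
The case $\mu=0$ contradicts~\eqref{eq:support} for small $\lambda$. The case $\mu_0=0$ is excluded by always sending $x_\e$, which gives $\bar a=1<e^{J_*K'}$. So we may take $\mu_0=1$ and $\mu>0$.

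The continuous function $\mu(\lambda)$ takes every positive value, so choose $\lambda$ with $\mu(\lambda)=\mu$. Then~\eqref{eq:support} gives $e^{J_*(K'-\kappa(\lambda))}\le1-\gamma/\lambda$. This implies $K'\le K(R)$, a contradiction.

\emph{Step 4: the code.} Give each rule in the convex combination the threshold $B=(J_*/\alpha)e^{J_*(K'-\bar\kappa)}$. By~\eqref{eq:post2}, its scaled delay is at most $(\log(J_*/\alpha)-1)/J_\e+K'+o(1)$. By~\eqref{eq:pre2}, its scaled false alarm rate is $\alpha e^{-J_*K'}\bar a\,(1+o(1))$.

The ratios of the mean cycle lengths converge, so one schedule and one $L$ serve for all small $\e$ and $\alpha$. The resulting basic scheme has $I_\e\to\bar I>R$ and $a_\e<\e\alpha$. The construction and analysis of Sec.~\ref{sec:ach} now apply unchanged. Letting $K'\downarrow K(R)$ completes the proof.

\section{Proofs of Corollaries~\ref{cor:finite} and~\ref{cor:gauss}}\label{app:cor}

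We first find the slope of $q_\theta$ at zero when $J_C>0$. In the Gaussian model, let $\theta$ be the derivative at $P$ of the strictly concave function $C_0(\cdot)$, and restrict~\eqref{eq:q} to centered Gaussian inputs, which loses nothing. In both models, the maximizers of $I_0-\theta c$ are then the inputs that achieve $C_0$. Hence $q_\theta(z)\le z/J_C$.

Let $p_z$ attain~\eqref{eq:q} to within $z^2$. Then $\Phi_\theta-I_0(p_z)+\theta c(p_z)=O(z)J(p_z)$ as $z\to0$. By the lower bound on the numerator in the proof of Lem.~\ref{lem:q}, $c(p_z)$ stays bounded. By compactness, every limit point of $p_z$ is a maximizer, so $\limsup J(p_z)\le J_C$. Since $q_\theta(z)+z^2\ge z/J(p_z)$, we obtain
\begin{align}
q_\theta(z)/z\to1/J_C\qquad\text{as }z\to0.\label{eq:slope}
\end{align}

\begin{IEEEproof}[Proof of Cor.~\ref{cor:finite}]
The function $q(z)-z/J_*$ is nondecreasing and at most $(C_0-C_*)/J_*$. As $z\to\infty$, near-minimizers in~\eqref{eq:q} must have $J\to J_*$, so by compactness the function tends to this bound. Hence $\lambda\kappa(\lambda)$ increases to $(C_0-C_*)/J_*$.

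If $\gamma\ge C_0-C_*$, then $\log(1-\gamma/\lambda)\le-\gamma/\lambda$ gives $K(R)=0$. Otherwise the expression defining $K(R)$ is positive for large $\lambda$. Finally,
\[
\kappa(2\gamma)-(\log2)/J_*\le K(R)\le\kappa(\gamma),
\]
and~\eqref{eq:slope} gives $\kappa(\lambda)=(1/J_C-1/J_*+o(1))\log(1/\lambda)$ as $\lambda\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Cor.~\ref{cor:gauss}]
As $\alpha\downarrow0$, the feasible sets in~\eqref{eq:main} increase to $\{\lambda>\gamma_\theta\}$. Monotone convergence gives the formula for $\Ds_0^\star$.

The upper bound follows from $q_\theta\le\theta/\sigma$ and $\gamma_\theta\ge\theta(P-P_R)$. For the lower bound, put $\tilde\sigma=\|\tilde H_0\|^2/2$, so that $I_0\le\tilde\sigma c$. For $\theta>\tilde\sigma$ we have $\Phi_\theta=0$ and $q_\theta\ge(\theta-\tilde\sigma)/\sigma$. The integral is then at least $(\theta-\tilde\sigma)/(\sigma(\theta P-R))$, which tends to $1/(\sigma P)$ as $\theta\to\infty$.

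Now let $R\uparrow C_0$. The value of $\theta$ used in~\eqref{eq:slope} has $\gamma_\theta=C_0-R$, which gives $\Ds_0^\star(R)\ge(1/J_C-o(1))\log\frac1{C_0-R}$.

For the reverse inequality, put $\theta_0=2C_0/P$. If $\theta\ge\theta_0$, then $\gamma_\theta\ge\theta P/2$ and the integral is at most $2/(\sigma P)$. If $\theta<\theta_0$, then inserting a capacity-achieving input with $J=J_C$ in~\eqref{eq:q} gives $q_\theta(z)\le(\gamma_\theta+z)/J_C$. Since $\gamma_\theta\ge C_0-R$, the integral is at most
\[
\int_{C_0-R}^\infty\min\Big\{\frac v{J_C},\frac{\theta_0}\sigma\Big\}\frac{dv}{v^2}=\frac1{J_C}\log\frac1{C_0-R}+O(1).
\]
\end{IEEEproof}

\end{document}
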